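# The Cost of the Angle Condition in Frank-Wolfe Algorithms for Constrained Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Tang base a linear rate for a multiobjective pairwise Frank-Wolfe algorithm on an angle condition: each direction is within a factor $\gamma$ of the steepest feasible common descent direction. We show that this condition itself limits the rate. For $m\ge3$, $n\ge4m$ and any $\gamma\in(0,1]$, we construct $m$ squared distance functions on the simplex in $\mathbb R^n$ and a starting point. On this instance, every descent sequence made of such steps needs at least $\frac13(\frac n{2m})^{\lceil m/2\rceil}$ iterations to halve the optimality gap. This remains true if Frank-Wolfe and away steps from basic solutions are also allowed. The exponent is optimal when $\gamma$ is below a threshold $n^{-O(m)}$. These instances have data of very large bit size. For the pairwise algorithm itself, we also give an instance with $n=2m$ and small integer centers that needs $2^{\Omega(m)}$ iterations.

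**Keywords:** Multiobjective optimization, Frank-Wolfe method, Angle condition, Lower bound

## 1. Introduction

A descent method for constrained multiobjective optimization improves all objectives at once, so its output is never worse than its starting point. We study how the number $m$ of objectives affects the number of iterations of such methods.

Steepest descent [10], the projected gradient method [8] and the Frank-Wolfe method [3] have all been extended to several objectives. For one strongly convex objective on a polytope, away and pairwise steps make the Frank-Wolfe method converge linearly [16], and decomposition-invariant versions are given in [13, 4, 12]. These analyses compare the chosen direction with the steepest feasible one. Rinaldi and Zeffiro [18] isolated this comparison as an *angle condition*. On the simplex in $\mathbb R^n$, the scalar away-step method satisfies it and halves the gap in $O(n)$ iterations when the condition number is bounded.

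For several objectives, Gonçalves, Gonçalves and Melo [14] proved linear convergence of an away-step method under an additional assumption. Fan and Tang [9] proposed a decomposition-invariant pairwise algorithm in order to remove it. Their Lemma 4.4 is a multiobjective angle condition. Their Theorem 4.2 states a contraction factor that does not depend on $m$, and that is $1-1/\mathrm{poly}(n)$ for well-conditioned problems on the simplex.

We show that no descent algorithm whose steps satisfy the angle condition has such a rate. All our examples belong to the test family of [9] and have identity Hessians.

- For $m\ge3$ and $n\ge4m$, halving the gap can require $\frac13(\frac n{2m})^{\lceil m/2\rceil}$ steps (Theorem 4.1). This holds for every angle constant $\gamma\in(0,1]$. Directions and step sizes may be chosen with full knowledge of the problem, and Frank-Wolfe and away steps from basic solutions may be mixed in. The data have very large bit size.
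- For smooth strongly convex objectives on the simplex, $O_m(n^{\lceil m/2\rceil})$ suitably chosen steps always suffice, provided that $\gamma$ is below an explicit threshold (Theorem 4.2). So the exponent is exact in that range.
- The algorithm of [9] needs $2^{\Omega(m)}$ iterations on an instance with $n=2m$ and small data, whatever its step sizes (Theorem 5.1). Hence the rate stated in [9] does not hold.

The standard lower bounds for Frank-Wolfe methods on the simplex count vertices and stop at order $n$ [15, 11]. The multiobjective lower bounds of [19] are obtained by lifting scalar instances. The closest ideas come from linear programming. Our construction adapts the staircase across many scales that Allamigeon, Benchimol, Gaubert and Joswig [1] used against interior point methods. Their recursion doubles the number of stairs in each layer. Ours multiplies it by about $n/m$, as deformed products do for shadows of polytopes [2]. Black [6] proved exponential bounds for steepest-edge rules in arbitrary norms, where the steps follow edges.

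Sect. 2 fixes notation, and Sect. 3 defines the class of algorithms. Sect. 4 proves the lower and upper bounds. Sect. 5 gives the example with small data, and Sect. 6 concludes.

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\preceq$ be the componentwise order. We write $\Delta=\Delta_n$ for the unit simplex in $\mathbb R^n$, $n\ge2$, and consider
$$\min_{x\in\Delta}\ F(x)=(f_1(x),\dots,f_m(x))^\top ,$$
where each $f_j$ is convex and continuously differentiable. Up to additive constants, our examples have the form
$$f_j(x)=\tfrac12\|x-b_j\|^2,\qquad j\in[m]. \tag{1}$$

A point $x\in\Delta$ is *weak Pareto optimal* if no point of $\Delta$ is strictly better in every objective. It is *Pareto optimal* if $z\in\Delta$ and $F(z)\preceq F(x)$ imply $F(z)=F(x)$. Set
$$\sigma(x,z)=\min_{j\in[m]}[f_j(x)-f_j(z)],\qquad \sigma^*(x)=\max_{z\in\Delta}\sigma(x,z).$$
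The *gap* $\sigma^*$ is the merit function of [20]. It vanishes exactly at the weak Pareto optimal points.

**Definition 2.1.** The *gain* of a direction $d$ at $x$ is
$$G_x(d)=\min_{j\in[m]}\langle-\nabla f_j(x),d\rangle.$$
The *slope* $s(x)$ is the least number $s\ge0$ such that $G_x(y-x)\le s\|y-x\|$ for all $y\in\Delta$.

The function $G_x$ is positively homogeneous and superadditive. If every $f_j$ is $\mu$-strongly convex, with $\mu\ge0$, then
$$\sigma(x,z)\le G_x(z-x)-\tfrac\mu2\|z-x\|^2 . \tag{2}$$
For $\mu>0$ and $x,z\in\Delta$, this gives
$$\sigma^*(x)\le \frac{s(x)^2}{2\mu},\qquad\text{and}\qquad \|z-x\|\le\frac{2s(x)}\mu\ \text{ if }F(z)\preceq F(x). \tag{3}$$

We use the following consequence of the upper bound theorem.

**Lemma 2.1** (McMullen [17]). A polytope of dimension $e$ with at most $P$ facets has at most $2\binom{P}{\lfloor e/2\rfloor}$ vertices.

## 3. Algorithms

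On the simplex, the pairwise subproblem of [9] is
$$\theta^{PW}(x)=\min\Big\{\max_{j\in[m]}\langle\nabla f_j(x),u-v\rangle:\ u,v\in\Delta,\ \operatorname{supp}v\subseteq\operatorname{supp}x\Big\}. \tag{4}$$
Formula (8) of [9] prints the face restriction on $u$. We place it on $v$, as Proposition 3.1 of that paper does.

**Algorithm 1** (Pairwise Frank-Wolfe [9]). Given $x^0\in\Delta$, repeat for $k=0,1,\dots$:

1. Compute a solution $(u^k,v^k)$ of (4) at $x^k$.
2. Choose $\lambda_k\ge0$ such that $x^{k+1}=x^k+\lambda_k(u^k-v^k)\in\Delta$.

Our main results concern a much larger class.

**Definition 3.1.** Let $\gamma\in(0,1]$. A step from $x\in\Delta$ to $x+d\in\Delta$ is

- *$\gamma$-steep* if $G_x(d)\ge\gamma\,s(x)\|d\|$;
- *radial* if $d=\lambda(v-x)$, where $\lambda\in\mathbb R$ and $v\in\Delta$ has at most $m$ nonzero entries.

A sequence $\{x^k\}$ is *$\gamma$-admissible* if $F(x^{k+1})\preceq F(x^k)$ for all $k$ and every step is $\gamma$-steep or radial.

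**Proposition 3.1.** The number $h(x)=-\theta^{PW}(x)/2$ is the least $h\ge0$ such that $G_x(y-x)\le h\|y-x\|_1$ for all $y\in\Delta$. In particular, $s(x)\le\sqrt n\,h(x)$.

*Proof.* Taking $u=v=x$ shows that $h(x)\ge0$. For $y\ne x$, write $y-x=\frac12\|y-x\|_1(u-v)$, where $u,v$ are the normalized positive and negative parts of $y-x$. This pair is feasible in (4), which gives the inequality. Conversely, let $(u,v)$ be optimal and $h(x)>0$. For small $\lambda>0$, the point $y=x+\lambda(u-v)\neq x$ lies in $\Delta$, and $G_x(y-x)=2\lambda h(x)\ge h(x)\|y-x\|_1$. ∎

**Corollary 3.1.** Every step of Algorithm 1 is $\sqrt{2/n}$-steep. Frank-Wolfe and away steps computed from basic optimal solutions are radial.

*Proof.* An optimal pair satisfies $G_x(u-v)=2h(x)\ge2s(x)/\sqrt n$ and $\|u-v\|\le\sqrt2$.

The Frank-Wolfe subproblem maximizes $G_x(v-x)$ over $v\in\Delta$. The away subproblem maximizes $G_x(x-v)$ over a face of $\Delta$. Each is a linear program in $v$ and one more variable, with $m$ constraints besides those of the face. A basic solution therefore has at most $m$ nonzero entries in $v$. ∎

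Thus the class contains every descent method that combines these three kinds of steps, in any order and with any step sizes. It also allows (4) to be solved only up to a fixed factor.

## 4. Convergence Analysis

Throughout this section, $p=\lceil m/2\rceil$.

### 4.1. Lower Bound

We construct a problem in which the best decrease within distance $\delta t^\tau$ of the start is of order $t^{\lceil\tau/2\rceil}$, up to a fixed scale factor. Here $t$ is large. Every second increase of $\tau$ brings almost nothing, and a steep step cannot cross such a plateau.

Let $m\ge3$, $n\ge4m$ and $\gamma,\epsilon\in(0,1]$. Define
$$q=\Big\lfloor\frac{n-m-1}{p}\Big\rfloor-1,\qquad W=q^p,\qquad N=\Big\lfloor\frac{W-1}2\Big\rfloor .$$
Since $(n-m-1)/p\ge\frac{3n}{2m}-2$, we have $q\ge\max\{3,\frac n{2m}\}$. Hence
$$N\ge \frac W3\ge\frac13\Big(\frac n{2m}\Big)^p. \tag{5}$$
Put $\omega_l=q^{p-l}$ for $0\le l\le p$. The first lemma describes the exponents of the construction.

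**Lemma 4.1.** Fix an integer $\tau\in[0,W]$. Let $\zeta_l=\operatorname{dist}(\tau,2\omega_l\mathbb Z)$, $\alpha_l=(\tau+\zeta_l)/2$ and $\beta_l=(\tau-\zeta_l)/2$. For $l\in[p]$ and $0\le i\le q$, let
$$e_{l,i}=\min\{\alpha_{l-1}-\lfloor i/2\rfloor\omega_l,\ \ \beta_{l-1}+\lceil i/2\rceil\omega_l\}.$$
Then $0\le\beta_l\le\alpha_l\le\tau$, $(\alpha_0,\beta_0)=(\tau,0)$, $\alpha_p=\lceil\tau/2\rceil$, and
$$\max_{i\text{ odd}}e_{l,i}=\alpha_l,\qquad \max_{i\text{ even}}e_{l,i}=\beta_l .$$

*Proof.* The first three claims follow from $\zeta_l\le\tau$, $\omega_0=W$ and $\omega_p=1$. Using $\min\{a,b\}=(a+b-|a-b|)/2$, we get
$$e_{l,i}=\tfrac12\big(\tau+(i\bmod2)\,\omega_l-|\zeta_{l-1}-i\omega_l|\big).$$
The number $\zeta_{l-1}$ lies in $[0,q\omega_l]$, so this interval contains a nearest even and a nearest odd multiple of $\omega_l$. Since $\zeta_{l-1}\equiv\pm\tau\pmod{2\omega_l}$, their distances from $\zeta_{l-1}$ are $\zeta_l$ and $\omega_l-\zeta_l$. Substituting gives the two maxima. ∎

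We now define the instance. Set
$$c=2^{-p-2},\quad C=m(2n)^p,\quad t=\frac{20C}{c\gamma\epsilon},\quad \delta=t^{-4W},\quad R=\delta t^W=t^{-3W}.$$
Note that $R\le1/(4n)$. Label $p(q+1)$ of the coordinates by the pairs $(l,i)$ with $l\in[p]$ and $0\le i\le q$. At least $m+1$ coordinates remain, and we call them *spare*. The starting point has
$$x^0_{1,i}=\delta t^{i\omega_1},\qquad x^0_{l,i}=0\quad(l\ge2).$$
The spare coordinates share the remaining mass equally, so each is at least $1/(2n)$.

Define the affine functions
$$o_{1,i}(x)=t^{-\lfloor i/2\rfloor\omega_1}\,\frac{x^0_{1,i}-x_{1,i}}\delta,\qquad o_{l,i}(x)=\frac{x_{l,i}}\delta\quad(l\ge2),$$
$$A_l=\sum_{i\text{ odd}}o_{l,i},\qquad B_l=\sum_{i\text{ even}}o_{l,i},\qquad Y=A_p,$$
and, for $1\le l<p$,
$$E_{2l-1}=A_l-\sum_it^{\lfloor i/2\rfloor\omega_{l+1}}o_{l+1,i},\qquad E_{2l}=B_l-\sum_it^{-\lceil i/2\rceil\omega_{l+1}}o_{l+1,i}. \tag{6}$$
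One may think of layer $l$ as producing two goods in amounts $A_l$ and $B_l$, which layer $l+1$ consumes. The $o_{l,i}$ are the individual outputs, the $E_j$ are the balances, and $Y$ is the final product. Since $p\ge2$, we have $0\le Y\le1/\delta$ on $\Delta$.

Let
$$D_j=Y+\frac2\delta E_j\quad(j\le2p-2),\qquad D_{2p-1}=Y-\frac2\delta\sum_{j\le2p-2}E_j,$$
and let $D_m=Y$ if $m=2p$. Then $\sum_jD_j=mY$ and $D_j(x^0)=0$. We take the objectives (1) with $b_j=x^0+R^2\nabla D_j$, so that
$$f_j(x)-f_j(x^0)=\tfrac12\|x-x^0\|^2-R^2D_j(x). \tag{7}$$

**Lemma 4.2.** Let $\tau\in[0,W]$ be an integer.

(i) Let $x\in\Delta$ satisfy $D_j(x)\ge-1/\delta$ for all $j$, and $x^0_{1,i}-x_{1,i}\le\delta t^\tau$ for all $i$. Then $mY(x)\le Ct^{\lceil\tau/2\rceil}$.

(ii) There is $y\in\Delta$ with $\|y-x^0\|\le\delta t^\tau$ and $D_j(y)=ct^{\lceil\tau/2\rceil}$ for all $j$.

*Proof.* (i) We have $E_j=\frac\delta2(D_j-Y)\ge-1$ at $x$. We prove by induction that
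$$A_l\le(2n)^lt^{\alpha_l},\qquad B_l\le(2n)^lt^{\beta_l}.$$
Since $x_{1,i}\ge0$, we have $x^0_{1,i}-x_{1,i}\le\delta t^{\min\{\tau,i\omega_1\}}$. This means $o_{1,i}\le t^{e_{1,i}}$, and Lemma 4.1 gives the case $l=1$.

Assume the claim for some $l<p$. The outputs of layer $l+1$ are nonnegative, so (6) yields
$$t^{\lfloor i/2\rfloor\omega_{l+1}}o_{l+1,i}\le A_l+1\le2(2n)^lt^{\alpha_l},\qquad t^{-\lceil i/2\rceil\omega_{l+1}}o_{l+1,i}\le B_l+1\le2(2n)^lt^{\beta_l}.$$
Thus $o_{l+1,i}\le2(2n)^lt^{e_{l+1,i}}$. Summing over odd or even $i$ and using Lemma 4.1 completes the induction. The case $l=p$ is the assertion.

(ii) We choose the outputs from layer $p$ down to layer $1$. Each layer will have at most two nonzero outputs, and
$$0\le o_{l,i}\le2^{p-l}c\,t^{e_{l,i}} .$$
In layer $p$, give the value $ct^{\alpha_p}$ to one odd index $i$ with $e_{p,i}=\alpha_p$. Once layer $l+1$ is fixed, the two sums subtracted in (6) are at most $2^{p-l}ct^{\alpha_l}$ and $2^{p-l}ct^{\beta_l}$. Assign the first sum to an odd index with $e_{l,i}=\alpha_l$, and the second to an even index with $e_{l,i}=\beta_l$. Then every $E_j$ vanishes and $Y=ct^{\lceil\tau/2\rceil}$.

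The outputs determine the labeled coordinates of $y$. Coordinate $(1,i)$ decreases by at most $2^{p-1}c\,\delta t^{\min\{\tau,i\omega_1\}}$, so it stays nonnegative. For $l\ge2$, coordinate $(l,i)$ increases by at most $2^{p-l}c\,\delta t^\tau$. The absolute changes add up to at most $2^{p+1}c\,\delta t^\tau=\delta t^\tau/2\le R/2$. Adjusting one spare coordinate gives $y\in\Delta$ with $\|y-x^0\|_1\le\delta t^\tau$. ∎

For $0\le k\le N$, let
$$X_k=\{x\in\Delta:\ F(x)\preceq F(x^0),\ \|x-x^0\|\le\delta t^{2k}\}.$$
These sets lie within distance $R$ of $x^0$. By (7), all $D_j$ are nonnegative on $X_k$. Their sum is $mY$, so Lemma 4.2(i) gives
$$0\le D_j(x)\le Ct^k\qquad(x\in X_k,\ j\in[m]). \tag{8}$$

**Lemma 4.3.** If $k\le N$ and $x\in X_k$, then
$$\sigma^*(x)\ge\frac c2R^2t^{k+1},\qquad s(x)\ge\frac{cR^2}{4\delta}\,t^{-k}.$$

*Proof.* Take $y$ from Lemma 4.2(ii) with $\tau=2k+1\le W$. By (7), (8) and $ct\ge20C$,
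$$\sigma(x,y)\ge R^2\big(ct^{k+1}-Ct^k-\tfrac12\big)\ge\tfrac c2R^2t^{k+1}.$$
The bound on $s(x)$ follows from (2) and $\|y-x\|\le2\delta t^{2k+1}$. ∎

**Lemma 4.4.** Let $k<N$ and $x\in X_k$. If the step from $x$ to $x'=x+d$ is $\gamma$-steep or radial, and $F(x')\preceq F(x)$, then $x'\in X_{k+1}$.

*Proof.* First let the step be $\gamma$-steep, and suppose that $x'\notin X_{k+1}$. The segment $[x,x']$ then contains a point $z$ with $\|z-x^0\|=\delta t^{2k+2}$. By convexity, $z\in X_{k+1}$. Since $\|z-x\|\ge\frac12\delta t^{2k+2}$, Lemma 4.3 gives
$$G_x(z-x)\ge\gamma s(x)\|z-x\|\ge\frac{\gamma c}8R^2t^{k+2}\ge\frac52CR^2t^{k+1}.$$
On the other hand, (7) and (8) give
$$G_x(z-x)\le R^2\big(D_1(z)-D_1(x)\big)-\langle x-x^0,z-x\rangle\le CR^2t^{k+1}+2R^2.$$
These two bounds contradict each other.

Now let the step be radial, with $d=\lambda(v-x)\ne0$. Some spare coordinate of $v$ is zero. Hence $\|v-x\|\ge\frac1{2n}-R\ge\frac1{4n}$, and $|\lambda|\le4n\|d\|$. We claim that
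$$\lambda\big(Y(v)-Y(x)\big)\le|\lambda|\,Ct^W. \tag{9}$$
For $\lambda<0$, this follows from $Y(v)\ge0$ and (8). For $\lambda>0$, descent and convexity give $\langle\nabla f_j(x),v-x\rangle\le0$ for all $j$. Therefore
$$D_j(v)\ge D_j(x)+R^{-2}\langle x-x^0,v-x\rangle\ge-\sqrt2/R\ge-1/\delta .$$
Also $x^0_{1,i}-v_{1,i}\le\delta t^W$ for all $i$. Lemma 4.2(i) with $\tau=W$ gives $Y(v)\le Ct^W$, which proves (9).

Averaging the inequalities $f_j(x+d)\le f_j(x)$ over $j$, we obtain
$$\tfrac12\|d\|^2+\langle x-x^0,d\rangle\le R^2\lambda\big(Y(v)-Y(x)\big)\le4nCR^2t^W\|d\|.$$
Since $R^2t^W=\delta t^{-W}$ and $8nC\le t^W$, it follows that $\|d\|\le2\|x-x^0\|+\delta$. Thus $\|x'-x^0\|\le3\delta t^{2k}+\delta\le\delta t^{2k+2}$. ∎

**Theorem 4.1.** Let $m\ge3$, $n\ge4m$ and $\gamma,\epsilon\in(0,1]$. There are objectives of the form (1), a point $x^0\in\Delta$ and an integer $N\ge\frac13(\frac n{2m})^{\lceil m/2\rceil}$ with the following property. For every $\gamma$-admissible sequence starting at $x^0$ and every $k<N$,
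$$\sigma^*(x^k)\ge(1-\epsilon)\,\sigma^*(x^0),\qquad \|x^k-x^*\|\ge(1-\epsilon)\|x^0-x^*\|.$$
Here $\sigma^*(x^0)>0$, and $x^*$ is any weak Pareto optimal point with $F(x^*)\preceq F(x^0)$.

*Proof.* The bound on $N$ is (5), and $\sigma^*(x^0)>0$ by Lemma 4.3. Lemma 4.4 gives $x^k\in X_k$. By (7) and (8), no objective has decreased by more than $CR^2t^k$. Lemma 4.3 then yields
$$\sigma^*(x^0)\le\sigma^*(x^k)+CR^2t^k\le\Big(1+\frac{2C}{ct}\Big)\sigma^*(x^k)\le(1+\epsilon)\sigma^*(x^k).$$
The same lemma shows that $x^*\notin X_N$, so $\|x^*-x^0\|>\delta t^{2N}$. Hence $\|x^k-x^0\|\le t^{-2}\|x^*-x^0\|$, which gives the second inequality. ∎

**Remark 4.1.** The theorem counts steps of the stated kinds. It does not bound gradient evaluations, and it does not cover methods that may increase an objective. It also does not cover the projected gradient method. For the objectives (1), that method's subproblem
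$$\min_{u\in\Delta}\max_j\ \langle\nabla f_j(x),u-x\rangle+\tfrac12\|u-x\|^2$$
maximizes $\sigma(x,u)$, so one full step reaches a Pareto optimal point. The theorem therefore separates it from the three Frank-Wolfe algorithms with which it is compared in [9].

**Remark 4.2.** The data above range over many orders of magnitude, and for $\gamma\le\frac12$ this is unavoidable. Let $x^+$ maximize $\sigma(x,y)-\frac12s(x)\|y-x\|$ over $y\in\Delta$. By (2), this is a $\frac12$-steep descent step. For every $z\in\Delta$,
$$\sigma(x^+,z)\le\sigma(x,z)-\sigma(x,x^+)\le\tfrac12s(x)\|z-x^+\|.$$
Letting $z\to x^+$ along rays gives $s(x^+)\le s(x)/2$. By (3), such steps achieve $\sigma^*(x^k)\le4^{-k}s(x^0)^2/(2\mu)$. So for fixed $\epsilon<1$, the ratio $s(x^0)^2/\sigma^*(x^0)$ must be exponential in $N$. The rates in [9] do not involve this ratio.

### 4.2. Matching Upper Bound

In this subsection $n\ge2$ and $m\ge1$ are arbitrary. Set
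$$U=(p+3)\binom{2n+m}{p},\qquad M=n^m,\qquad \gamma_0=\frac1{16\,n^{2m+2}}.$$

We first treat linear objectives, for which $G=G_x$ does not depend on $x$. For $\pi\in\Delta_m$, let $g(\pi)=\sum_j\pi_j\nabla f_j$. Since $G(u-v)\le\langle g(\pi),v-u\rangle$, we have for all $y\in\Delta$ and $\vartheta,\eta\in\mathbb R$:
$$g_i(\pi)\ge\vartheta-\eta\ \ (i\in[n])\quad\text{and}\quad g_i(\pi)\le\vartheta+\eta\ \ (i\in\operatorname{supp}y)\quad\Longrightarrow\quad h(y)\le\eta. \tag{10}$$

If $h(y)>0$, fix a maximizer $y^+$ of $G(z-y)-\frac12h(y)\|z-y\|_1$ over $z\in\Delta$. We call $y\to y^+$ a *halving step*. The count in the next lemma is analogous to the circuit bound for steepest-descent augmentation [7].

**Lemma 4.5.** For linear objectives, $G(y^+-y)\ge\frac12h(y)\|y^+-y\|_1$ and $h(y^+)\le h(y)/2$. From any point, at most $M-1$ halving steps reach a point with $h=0$.

*Proof.* Comparing with $z=y$ gives the first inequality. For $z\in\Delta$, superadditivity and optimality give
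$$G(z-y^+)\le G(z-y)-G(y^+-y)\le\tfrac12h(y)\|z-y^+\|_1.$$
So $h(y^+)\le h(y)/2$ by Proposition 3.1.

Fix an optimal $u$ in (4). As in Corollary 3.1, there is an optimal $v$ whose support $S$ has at most $m$ elements. Replacing $\operatorname{supp}y$ by $S$ does not change the optimal value. There are at most $M$ such sets $S$, so $h$ takes at most $M$ values. ∎

To improve this count, put $w_i(\pi)=g_i(\pi)-g_1(\pi)$. For $K\in[n]$, define
$$Q_K=\{(\pi,\eta)\in\Delta_m\times\mathbb R:\ w_i(\pi)\ge-\eta\ \ (i\in[n]),\ \ w_i(\pi)\le\eta\ \ (2\le i\le K)\}.$$
The constraint for $i=1$ says that $\eta\ge0$. So $Q_K$ is a pointed polyhedron of dimension $m$.

**Lemma 4.6.** The polyhedra $Q_1,\dots,Q_n$ have at most $(p+2)\binom{2n+m}p$ distinct vertices in total.

*Proof.* Let $P=2n+m$. Adding a large upper bound on $\eta$ turns each $Q_K$ into a polytope with at most $P$ facets, without removing any vertex. By Lemma 2.1, $Q_1$ has at most $2\binom Pp$ vertices.

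A vertex of $Q_K$ that is not a vertex of $Q_{K-1}$ lies on the face $w_K(\pi)=\eta$. This face has dimension at most $m-1$, and $\lfloor(m-1)/2\rfloor=p-1$. So it has at most $2\binom P{p-1}$ vertices. Finally,
$$2(n-1)\binom P{p-1}=\frac{2(n-1)p}{P-p+1}\binom Pp\le p\binom Pp.\qquad∎$$

**Lemma 4.7.** For linear objectives and any $x\in\Delta$, some sequence of at most $U$ steps, all $\gamma_0$-steep, leads from $x$ to a point of slope zero.

*Proof.* Order the coordinates so that $x_1\ge\dots\ge x_n$. We maintain a point $y$, an index $K\in\{0,\dots,n\}$ and a number $r\ge0$ such that

- (a) $\|y-x\|_1\le r$, and $x_i\le r$ for all $i>K$;
- (b) $h(y)=0$ or $\|y^+-y\|_1\ge r/M$.

We start from $(y,K,r)=(x,n,0)$ and stop when $h(y)=0$. Each step $y\to\hat y$ will satisfy
$$G(\hat y-y)\ge\frac{h(y)}{16nM^2}\|\hat y-y\|_1 . \tag{11}$$
Such a step is $\gamma_0$-steep because $s(y)\le\sqrt n\,h(y)$.

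Suppose first that $K=0$. Then $r\ge x_1\ge1/n$. Let $\hat y$ be the last point of the sequence of halving steps from $y$. By (b) and Lemma 4.5, $G(\hat y-y)\ge h(y)/(2nM)$. Since $\|\hat y-y\|_1\le2$, (11) holds, and the process stops.

Now let $K\ge1$. Put
$$\eta=\frac{h(y)}{8nM},\qquad \nu(d)=\sum_{i=2}^K|d_i|+\sum_{i>K}d_i .$$
By (a), $\sum_{i>K}y_i\le nr$. If $y+d\in\Delta$, then $d_i\ge|d_i|-2y_i$ and $\sum_{i\ge2}|d_i|\ge\frac12\|d\|_1$. Therefore
$$\tfrac12\|d\|_1-2nr\le\nu(d)\le\|d\|_1 .$$
Let $d$ maximize $G(d)-\eta\nu(d)$ subject to $y+d\in\Delta$. Set $y'=y+d$ and $r'=r+\|d\|_1$. Comparing $d$ with $y^+-y$ and using (b), we get
$$G(d)\ge\eta\Big(\tfrac12\|d\|_1-2nr\Big)+\Big(\tfrac12h(y)-\eta\Big)\frac rM\ge\frac{\eta r'}2 .$$

Starting at $y'$, take halving steps as long as $h>0$ and the next halving step has $\ell_1$-length less than $r'$. Let $\hat y$ be the point reached. We move from $y$ to $\hat y$ in a single step. By Lemma 4.5,
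$$\|\hat y-y\|_1\le Mr',\qquad \|\hat y-x\|_1\le Mr',\qquad G(\hat y-y)\ge G(d).$$
This proves (11). Conditions (a) and (b) hold for $(\hat y,K,Mr')$.

It remains to update $K$ and count the steps. The optimality conditions for $d$ give $\pi\in\Delta_m$, $\xi\in\partial\nu(d)$ and $\vartheta\in\mathbb R$ such that
$$g_i(\pi)+\eta\xi_i\ge\vartheta\quad(i\in[n]),\qquad\text{with equality if }y'_i>0.$$
Here $\xi_1=0$, $|\xi_i|\le1$ for all $i$, and $\xi_i=1$ for $i>K$. By (10), $h(\hat y)\le h(y')\le\eta<h(y)$. There are two cases.

*Case 1: $y'_i=0$ for some $i\le K$.* Then $x_K\le x_i\le\|y'-x\|_1\le r'$. We decrease $K$ by one, and (a) still holds. This case occurs at most $n$ times.

*Case 2: $y'_i>0$ for all $i\le K$.* We keep $K$. Now $\vartheta=g_1(\pi)$, so $(\pi,\eta)$ lies on the face of $Q_K$ defined by
$$w_i(\pi)=-\eta\qquad(i>K,\ y'_i>0).$$
Minimizing the last coordinate over this face gives a vertex $(\pi',\eta')$ of $Q_K$ with $\eta'\le\eta$. Applying (10) to this vertex, we find
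$$h(\hat y)\le h(y')\le\eta'<h(y).$$
The intervals $[h(\hat y),h(y))$ of different steps are disjoint. So different steps in Case 2 use different vertices.

By Lemma 4.6, the number of steps is at most $(p+2)\binom{2n+m}p+n+1\le U$. ∎

For nonlinear objectives, we freeze the gradients while the steps are short, as in the short step chains of [18].

**Theorem 4.2.** Let every $f_j$ be $\mu$-strongly convex, $\mu>0$, with $L$-Lipschitz gradient. Let $\kappa=L/\mu$ and $0<\gamma\le\gamma_0^2/(22\kappa U)$. From every $x^0\in\Delta$, some descent sequence of at most $U$ steps, all $\gamma$-steep, reaches a Pareto optimal point.

*Proof.* Linearize the objectives at $x^0$, and let $\bar s$ be the slope of the linearized problem. Then $s(y)\le\bar s(y)+L\|y-x^0\|$. Let $y^0=x^0,\dots,y^T$ be the sequence from Lemma 4.7. Let $\ell_k$ be the Euclidean length of this polygonal path up to $y^k$, and put
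$$a_k=\frac{\gamma_0\bar s(y^k)}{4L}.$$
Let $i$ be the first index with $\ell_{i+1}>a_i$. If there is none, let $i=T$, and note that $a_T=0$. Cut the path at length $\ell=\max\{\ell_i,a_i\}$. We have
$$s(y^i)\le\frac{4La_i}{\gamma_0}+L\ell_i\le\frac{5L\ell}{\gamma_0}. \tag{12}$$
If $\ell=0$, then $x^0$ is Pareto optimal by (3). Assume that $\ell>0$.

A segment of the cut path that starts at $y^k$ ends at length at most $a_k$. On that segment, the gradients differ from those at $x^0$ by at most $\gamma_0\bar s(y^k)/4$. Hence every $f_j$ decreases along it, per unit length, by at least
$$\tfrac34\gamma_0\bar s(y^k)\ge\tfrac12\gamma_0s(y^k). \tag{13}$$
In particular, all these segments are $\gamma$-steep descent steps.

By compactness, there is a Pareto optimal point $z$ that is at least as good as the end of the cut path in every objective. By (3) and (12), $\|z-y^i\|\le10\kappa\ell/\gamma_0$.

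Let the longest segment of the cut path start at $y^k$. Its length is at least $\ell/U$, and $\|z-y^k\|\le11\kappa\ell/\gamma_0$. By (2) and (13),
$$G_{y^k}(z-y^k)\ge\sigma(y^k,z)\ge\frac{\gamma_0s(y^k)\,\ell}{2U}\ge\gamma s(y^k)\|z-y^k\|.$$
Since $k<T$, the sequence $y^0,\dots,y^k,z$ has at most $U$ steps. ∎

Let $T(n,m,\gamma)$ be the worst case, over objectives (1) and starting points, of the least number of steps in which a $\gamma$-admissible sequence halves $\sigma^*$.

**Corollary 4.1.** If $m\ge3$, $n\ge4m$ and $0<\gamma\le\gamma_0^2/(22U)$, then
$$\frac13\Big(\frac n{2m}\Big)^{p}\le T(n,m,\gamma)\le(p+3)\Big(\frac{13n}m\Big)^{p},\qquad p=\lceil m/2\rceil .$$
The lower bound holds for every $\gamma\in(0,1]$.

*Proof.* Apply Theorem 4.1 with $\epsilon=\frac14$ and Theorem 4.2 with $\kappa=1$. Then use $\binom Pp\le(eP/p)^p$ with $P=2n+m\le9n/4$. ∎

## 5. An Explicit Example

For Algorithm 1 itself, large data are not needed. The following example folds a line repeatedly by absolute values, a device familiar from [5].

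Let $m\ge3$ and $n=2m$. Name the coordinates $\rho$, $\tau$ and $y_l^+,y_l^-$ for $l\in[m-1]$. Put $a_0=\tau$ and $a_l=y_l^++y_l^-$. Define
$$E_l=5(y_l^+-y_l^-)-a_{l-1}+\tfrac14\,10^{1-l},\qquad f_0(x)=\tfrac12\|x\|^2-10\tau,$$
$$f_l=f_0+6mE_l\quad(l\in[m-1]),\qquad f_m=f_0-6m\sum_{l<m}E_l . \tag{14}$$
Up to constants, $f_1,\dots,f_m$ have the form (1). The centers $b_j$ have integer entries of size $O(m)$.

For $\tau\in[0,\frac12]$, let $z(\tau)\in\Delta$ be the point with coordinate $\tau$ that satisfies $E_l=0$ and $y_l^+y_l^-=0$ for all $l$. By induction on $l\ge1$,
$$a_l=5^{-l}\operatorname{dist}\big(\tau,\ 2^{-l-1}(2\mathbb Z+1)\big),$$
and hence $\rho=1-\sum_{l\ge0}a_l\ge\frac49$.

The path $z$ is linear between consecutive multiples of $2^{-m}$. At each such multiple in $(0,\frac12)$, a decreasing coordinate reaches zero. On each piece, one of $y_l^\pm$ moves with derivative $\pm5^{-l}$. The other stays zero, and we call it *idle*.

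**Lemma 5.1.** Let $0\le\tau<\frac12$, and let $d$ be the right derivative of $z$ at $\tau$. Every solution of (4) at $x=z(\tau)$ has $u-v=2d/\|d\|_1$. Moreover, $7\le-\theta^{PW}(x)\le11$.

*Proof.* We have $d_\tau=1$, $d_\rho<0$ and $1\le\frac12\|d\|_1\le\frac54$. Put $\bar d=2d/\|d\|_1$ and
$$H=-\langle\nabla f_0(x),\bar d\rangle=10\bar d_\tau-\langle x,\bar d\rangle\in[7,11].$$
The positive and negative parts of $\bar d$ are feasible in (4). Since $\langle\nabla E_l,d\rangle=0$, their value is $-H$.

We construct a dual solution. With $\pi_m=0$, let
$$w=\nabla f_0(x)+\sum_{l<m}\pi_l\nabla E_l-\rho\mathbf 1 .$$
Then $w_\rho=0$, and the entry of $w$ at $y_l^\pm$ is $y_l^\pm-\rho\pm5\pi_l-\pi_{l+1}$. Choose $\pi_{m-1},\dots,\pi_1$ in turn so that the moving coordinate of each pair has entry $-H$ if it increases and $0$ if it decreases. Then $5|\pi_l|\le H+1+|\pi_{l+1}|$, so $|\pi_l|\le(H+1)/4\le3$.

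The two entries of pair $l$ add up to $a_l-2\rho-2\pi_{l+1}$. Hence each idle entry is at least $-2-(H+1)/2>-H$. Finally, $\langle w,\bar d\rangle=-H$ forces $w_\tau=-H$. Thus $w\ge-H$ everywhere and $w\le0$ on $\operatorname{supp}x$.

Let $\bar\pi$ be the mean of $\pi_1,\dots,\pi_m$. The weights $\frac1m+\frac{\pi_j-\bar\pi}{6m}$ are positive and sum to one. The corresponding average of the gradients $\nabla f_j(x)$ is $w+\rho\mathbf1$. So every feasible pair satisfies
$$\max_j\langle\nabla f_j(x),u-v\rangle\ge\langle w,u-v\rangle\ge-H .$$
Equality forces all $m$ inner products to be equal, so $\langle\nabla E_l,u-v\rangle=0$ for all $l$. It also forces $u-v$ to vanish on the idle coordinates. These conditions make $u-v$ a multiple of $\bar d$, and the value $-H$ makes the multiple one. ∎

**Theorem 5.1.** Let $m\ge3$. Run Algorithm 1 on (14) from $x^0=z(0)$, with any step sizes. For every $k\le2^{m-3}$ we have $\sigma^*(x^k)\ge2$. If, in addition, all objectives are nonincreasing along the run and $x^*$ is a weak Pareto optimal limit point, then $\sigma(x^0,x^*)\ge\frac74$ and, for the same $k$,
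$$\sigma(x^k,x^*)\ge\big(1-k\,2^{3-m}\big)\,\sigma(x^0,x^*).$$

*Proof.* On the path, every objective equals $f_0$. It decreases in $\tau$ at the rate $\frac12H\|d\|_1\in[7,14]$.

By Lemma 5.1 and feasibility, a step from $z(\tau)$ with $\tau<\frac14$ stays on the path and cannot pass the next multiple of $2^{-m}$. Hence $x^k=z(\tau_k)$ with $\tau_k\le k2^{-m}\le\frac18$, and
$$\sigma^*(x^k)\ge\sigma\big(x^k,z(\tfrac12)\big)\ge7\cdot\tfrac38>2.$$

No point $z(\tau)$ with $\tau\le\frac14$ is weak Pareto optimal. So if $x^*$ exists, some iterate equals $z(\frac14)$, and descent gives $\sigma(x^0,x^*)\ge\frac74$. The last claim follows from
$$\sigma(x^0,x^*)-\sigma(x^k,x^*)=f_0(x^0)-f_0(x^k)\le14k\,2^{-m}.\qquad∎$$

**Remark 5.1.** Here $L=\mu=1$, so for large $m$ the theorem contradicts the contraction factor in Theorem 4.2 of [9]. The proof there relies on its Remark 4.1, which asserts that fewer than $n$ consecutive steps are cut short by the boundary. With line search, the first $2^{m-1}-1$ steps of our example are all cut short.

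## 6. Conclusion

For fixed $m\ge3$, descent methods built from steep steps and basic Frank-Wolfe and away steps need $\Omega(n^{\lceil m/2\rceil})$ iterations in the worst case to halve the gap on the simplex. This order is exact for sufficiently small angle constants. A global contraction factor of the form $1-1/\mathrm{poly}(n,m,\kappa)$ therefore requires steps outside this class, such as projected gradient steps, or steps that increase some objective.

Theorem 4.2 only shows that a short sequence exists, and its angle constant is much smaller than that of the pairwise direction. The exact order for $\gamma=\sqrt{2/n}$ is not determined here.
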